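\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A telescoping proof of convergence for the persistent adjoint method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The persistent adjoint method minimizes a loss at the fixed point of a
parameterized contraction. It estimates each gradient by an inner iteration
whose tolerance is proportional to the length of the preceding estimate.
Flynn proved that the gradients tend to zero by showing that the inner
iterates track a moving equilibrium. We give a short proof, for the same
algorithm and constants, that needs no tracking theorem. The decrease gained
at one step pays for the error of the next, so the descent inequalities
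telescope. A comparison of two lengths shows that the inner loops stop. The
argument also removes the need to start near equilibrium.
\end{abstract}

\section{Introduction}
Let $X$ be a closed convex set in a Euclidean space, and let $W$ be a
Euclidean space with norm $\|\cdot\|$. Our subject is the problem
\begin{equation}\label{problem}
  \min_{w\in W} e(x) \quad\text{subject to}\quad x=f(x,w),
\end{equation}
in which each map $f(\cdot,w):X\to X$ is a contraction. Writing $x^*(w)$ for
its fixed point, we seek to minimize $E(w)=e(x^*(w))$.

The persistent adjoint method of Flynn \cite{flynn} takes steps
$w_{n+1}=w_n-\epsilon g_{n+1}$, where $g_{n+1}$ approximates $\nabla E(w_n)$.
To obtain $g_{n+1}$, it iterates the state and adjoint equations until two
consecutive iterates are within $\delta\|g_n\|$ of each other. The main result
of that paper \cite[Theorem 4.4]{flynn} gives explicit $\epsilon$ and $\delta$
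for which $\nabla E(w_n)\to0$. We reprove it as Theorem~\ref{main}.

The difficulty is a lag: the stopping rule bounds the error of the new
estimate by the length of the old one,
\[
  \|g_{n+1}-\nabla E(w_n)\|\le\theta\|g_n\|,
\]
with $\theta$ proportional to $\delta$. Flynn removes the lag by a tracking
theorem \cite[Theorem 2.1]{flynn}, an induction that follows consecutive inner
iterates and their equilibria. He then converts its conclusion into an error
bound relative to the true gradient, and applies a convergence result for such
errors.

We keep the lag. A gradient step lowers $E$ by a multiple of
$\|\nabla E(w_n)\|^2$ and by a further multiple of $\|g_{n+1}\|^2$, less a
multiple of the squared error. The further decrease covers the squared error
of the following step. Thus any run that continues forever has
$\nabla E(w_n)\to0$, wherever it starts. It remains only to exclude a zero
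tolerance. For this we observe that $g_n$ is never much longer than
$\nabla E(w_n)$, so that the next error is too small to cancel the gradient.
Neither argument compares inner iterates from different steps.

\subsection{Related work}
The only earlier proof of the theorem that we know is the one in \cite{flynn}.
The algorithm, its constants, the weighted norm and the Lipschitz bounds are
taken from there, and so are the standard contraction estimates of
Proposition~\ref{basic}. We prove all of these bounds here.

Convergence under an error proportional to the \emph{current} gradient or
estimate is classical; see Khanh, Mordukhovich and Tran \cite{kmt} for results
and history. Adaptive tolerances for adjoint solvers are studied by Brown and
Nadarajah \cite{bn} and by Macedo and Bueno \cite{mb}. Absorbing a lagged
error in a telescoping sum is also a known device. The closest instance we
know is due to Yang, Hu and Toh \cite[criterion (SC2) and Proposition
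3.2]{yht}, for an inexact proximal method. Dizon and Valkonen \cite{dv} sum
gradient errors in single-loop methods, starting from tracking inequalities.
Our contribution is to apply telescoping to Flynn's method, and to supply the
termination argument that this requires over his whole range of constants.

Finally, we write the state, adjoint and parameter updates as the partial
gradients of one function, as is customary in one-shot optimization; see Hamdi
and Griewank \cite{hg}. One bound on its Hessian replaces the interconnection
result and the separate Lipschitz computations of \cite[Section 4]{flynn}.

\subsection{Outline}
Section~\ref{sec:alg} states the algorithm for a general contraction and shows
that its inner loops stop. Section~\ref{sec:opt} contains the telescoping
argument. Section~\ref{sec:adj} treats the adjoint system and proves the main
theorem. We use only calculus and the contraction mapping theorem.

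\section{The dynamic approximation algorithm}\label{sec:alg}
Let $Z$ be a closed subset of a finite-dimensional space with norm
$\|\cdot\|_Z$. Algorithm~\ref{alg} is Algorithm~1 of \cite{flynn}, with the
gradient estimates given names.

\begin{algorithm}[ht]
\caption{Optimization with dynamic time-scaling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input:} $T:Z\times W\to Z$, \ $g:Z\times W\to W$, \
       $\epsilon,\delta>0$, \ $z_0\in Z$, \ $w_0\in W$
\State $g_0\gets g(z_0,w_0)$
\For{$n=0,1,2,\dots$}
  \State $z\gets z_n$
  \Repeat
    \State $z'\gets z$, \quad $z\gets T(z',w_n)$
  \Until{$\|z-z'\|_Z\le\delta\|g_n\|$}
  \State $z_{n+1}\gets z$, \quad $g_{n+1}\gets g(z_{n+1},w_n)$, \quad
         $w_{n+1}\gets w_n-\epsilon g_{n+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{asu}\label{lip}
There are constants $\beta\in(0,1)$ and $L_wT,L_zg,L_wg\ge0$ such that, for
all $z,z'\in Z$ and $w,w'\in W$,
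\begin{align*}
 \|T(z,w)-T(z',w')\|_Z&\le\beta\|z-z'\|_Z+(L_wT)\|w-w'\|,\\
 \|g(z,w)-g(z',w')\|&\le(L_zg)\|z-z'\|_Z+(L_wg)\|w-w'\|.
\end{align*}
\end{asu}

This assumption is in force in this section and the next. Let $z^*(w)$ be the
fixed point of $T(\cdot,w)$, and put
\begin{equation}\label{GL}
 G(w)=g(z^*(w),w),\qquad
 L=L_wg+\frac{(L_zg)(L_wT)}{1-\beta},\qquad
 \theta=\frac{(L_zg)\beta\delta}{1-\beta}.
\end{equation}

\begin{prop}\label{basic}
The map $z^*$ is Lipschitz, and $G$ is $L$-Lipschitz. Whenever the algorithm
produces $g_{n+1}$,
\begin{equation}\label{lag}
 \|g_{n+1}-G(w_n)\|\le(L_zg)\|z_{n+1}-z^*(w_n)\|_Z\le\theta\|g_n\|.
\end{equation}
\end{prop}
\begin{proof}
The triangle inequality gives
$(1-\beta)\|z-z^*(w)\|_Z\le\|z-T(z,w)\|_Z$ for all $z$ and $w$. For
$z=z^*(v)$ the right side is at most $(L_wT)\|v-w\|$, which gives both
Lipschitz claims. For $(z,w)=(z_{n+1},w_n)$ it is at most
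$\beta\delta\|g_n\|$ by the stopping rule, which gives \eqref{lag}.
\end{proof}

The increments of an inner loop decay geometrically, so the loop stops if
$g_n\ne0$. If $g_n=0$ it may run forever. The next result rules this out.

\begin{prop}\label{stop}
Let $\alpha,\gamma\in(0,1)$ satisfy $\epsilon L\le1-\alpha-\gamma$ and
$\theta\le\alpha\gamma$. If
\begin{equation}\label{size}
  0<\gamma\|g_n\|\le\|G(w_n)\|
\end{equation}
holds for $n=0$, then every inner loop stops and \eqref{size} holds for all
$n$.
\end{prop}
\begin{proof}
Suppose \eqref{size} holds for $n$. Then $g_n\ne0$, so $g_{n+1}$ is produced,
and \eqref{lag} gives $\|g_{n+1}-G(w_n)\|\le\alpha\|G(w_n)\|$. As $\alpha<1$
and $G(w_n)\ne0$, we get $0<\|g_{n+1}\|\le(1+\alpha)\|G(w_n)\|$. Since
$1/(1+\alpha)\ge1-\alpha$,
\[
 \|G(w_{n+1})\|\ge\|G(w_n)\|-\epsilon L\|g_{n+1}\|
 \ge(1-\alpha-\epsilon L)\|g_{n+1}\|\ge\gamma\|g_{n+1}\|>0.\qedhere
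\]
\end{proof}

\section{Application to optimization}\label{sec:opt}
Now let $G$ be a gradient. The following result is independent of
Proposition~\ref{stop}, and applies to any infinite run. Its proof starts from
a familiar form of the descent inequality (see, for example,
\cite[Lemma 2]{page}).

\begin{prop}\label{tele}
Let $G=\nabla E$ with $E$ bounded below, and let $\epsilon L+\theta^2\le1$. If
every inner loop stops, then
\begin{equation}\label{sum}
 \sum_{n=0}^\infty\|\nabla E(w_n)\|^2
 \le\frac2\epsilon\big(E(w_0)-\inf E\big)+\theta^2\|g_0\|^2.
\end{equation}
\end{prop}
\begin{proof}
Since $\nabla E$ is $L$-Lipschitz, Taylor's formula and \eqref{lag} give
\begin{align*}
 \frac2\epsilon\big(E(w_{n+1})-E(w_n)\big)
 &\le-2\ip{\nabla E(w_n)}{g_{n+1}}+\epsilon L\|g_{n+1}\|^2\\
 &=-\|\nabla E(w_n)\|^2+\|g_{n+1}-\nabla E(w_n)\|^2
   -(1-\epsilon L)\|g_{n+1}\|^2\\
 &\le-\|\nabla E(w_n)\|^2+\theta^2\|g_n\|^2-\theta^2\|g_{n+1}\|^2.
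\end{align*}
Sum over $n$.
\end{proof}

\section{The persistent adjoint method}\label{sec:adj}
We return to problem \eqref{problem}. States are measured in an arbitrary norm
$\|\cdot\|_X$, adjoint variables and $\nabla e$ in its dual $\|\cdot\|_{X^*}$,
and linear and bilinear maps in the induced norms. Derivatives in $x$ are
taken in the affine hull of $X$, so we may suppose that $X$ has interior
points. The hypotheses are those of \cite[Assumption 4.2]{flynn}.\footnote{The
line defining $L_{x,w}f$ there is printed with $\|x_1-x_2\|_2$. We read it as
$\|x_1-x_2\|_X$, which is how the proof in \cite{flynn} uses it.}

\begin{asu}\label{smooth}
The maps $f:X\times W\to X$ and $e:X\to\mathbb R$ are $C^2$, and the following
hold uniformly on $X\times W$.
\begin{enumerate}
\item The norms of $\partial_xf$, $\partial_wf$ and $\nabla e$ are at most
      $\beta_x<1$, $L_wf$ and $L_xe$, respectively.
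\item The same three maps are Lipschitz in $x$, with constants $L_{x^2}f$,
      $L_{x,w}f$ and $L_{x^2}e$.
\item The map $\partial_wf$ is Lipschitz in $w$, with constant $L_{w^2}f$.
\end{enumerate}
\end{asu}

Abbreviate
\[
 R=\frac{L_xe}{1-\beta_x},\qquad M=L_{x^2}e+R\,(L_{x^2}f),\qquad
 N=R\,(L_{x,w}f),\qquad p=\frac{2M}{1-\beta_x}.
\]
Flynn's method runs on $Z=X\times\{y:\|y\|_{X^*}\le R\}$ with the norm
$\|(x,y)\|_Z=p\|x\|_X+\|y\|_{X^*}$. In terms of the function
$H(x,y,w)=e(x)+\ip{y}{f(x,w)}$, its maps are
\begin{equation}\label{Tg}
 T=(\nabla_yH,\nabla_xH)=\big(f,\ (\partial_xf)^Ty+\nabla e\big),\qquad
 g=\nabla_wH=(\partial_wf)^Ty,
\end{equation}
and its constants are
\begin{equation}\label{const}
\begin{aligned}
 \beta&=\frac{1+\beta_x}2, &\qquad
 L_zg&=\max\Big\{L_wf,\ \frac{(1-\beta_x)(L_{x,w}f)}{2(L_{x^2}f)}\Big\},\\
 L_wT&=p\,(L_wf)+N, & L_wg&=R\,(L_{w^2}f).
\end{aligned}
\end{equation}
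As is implicit in \cite{flynn}, the weight $p$ and the denominators in
\eqref{const} and \eqref{steps} are taken to be nonzero.

\begin{prop}\label{adj}
Under Assumption~\ref{smooth}, the maps \eqref{Tg} satisfy
Assumption~\ref{lip} with the constants \eqref{const}. Moreover $E=e\circ x^*$
is differentiable and $\nabla E=G$.
\end{prop}
\begin{proof}
The map $T$ takes values in $Z$, because $\beta_xR+L_xe=R$. By
Assumption~\ref{smooth} and the symmetry of second derivatives, the blocks of
the Hessian of $H$ on the convex set $Z\times W$ are bounded by the entries of
the matrix below. Writing $\Delta$ for the change between two points, and
integrating along the segment that joins them, we obtain
\[
 \begin{pmatrix}
  \|\Delta\nabla_xH\|_{X^*}\\ \|\Delta\nabla_yH\|_X\\ \|\Delta\nabla_wH\|
 \end{pmatrix}
 \le
 \begin{pmatrix}
  M&\beta_x&N\\ \beta_x&0&L_wf\\ N&L_wf&L_wg
 \end{pmatrix}
 \begin{pmatrix}
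  \|\Delta x\|_X\\ \|\Delta y\|_{X^*}\\ \|\Delta w\|
 \end{pmatrix}.
\]
The first row plus $p$ times the second gives the bound for $T$, since
$M+p\beta_x=p\beta$ and $\beta_x\le\beta$. The third row gives the bound for
$g$, since $L_wf\le L_zg$ and $N\le p\,(L_zg)$; the last inequality follows
from $p\ge2R\,(L_{x^2}f)/(1-\beta_x)$.

Now fix $w$ and write $z^*(w)=(x^*(w),y)$. For every $v\in W$ we have
$E(v)=H(x^*(v),y,v)-\ip{y}{x^*(v)}$. The map $x^*$ is Lipschitz by
Proposition~\ref{basic}, so expanding $H$ at $(x^*(w),y,w)$ gives
\[
 E(v)-E(w)=\ip{\nabla_xH-y}{x^*(v)-x^*(w)}+\ip{\nabla_wH}{v-w}+o(\|v-w\|).
\]
At that point $\nabla_xH=y$ and $\nabla_wH=G(w)$. Hence $\nabla E(w)=G(w)$.
\end{proof}

We can now prove \cite[Theorem 4.4]{flynn}. The restriction $\alpha_c<1/2$
made there is not needed.

\begin{thm}\label{main}
Let Assumption~\ref{smooth} hold, and let $E=e\circ x^*$ be bounded below.
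Choose $\alpha_c,\alpha_\epsilon,\alpha_\delta\in(0,1)$, and run
Algorithm~\ref{alg} with the following inputs.
\begin{enumerate}
\item The maps $T$ and $g$ are given by \eqref{Tg}.
\item With the constants \eqref{const}, and $L$ as in \eqref{GL},
\begin{equation}\label{steps}
 \epsilon=\frac{\alpha_\epsilon(1-\alpha_c)}L,\qquad
 \delta=\alpha_\delta\,
 \frac{\alpha_c(1-\alpha_c)(1-\alpha_\epsilon)(1-\beta)}
      {(1+\alpha_c)(L_zg)\beta}.
\end{equation}
\item The point $z_0\in Z$ satisfies
      $(L_zg)\|z_0-z^*(w_0)\|_Z<\alpha_c\|g(z_0,w_0)\|$.
\end{enumerate}
Then every inner loop stops, \eqref{sum} holds, and in particular
$\nabla E(w_n)\to0$.
\end{thm}
\begin{proof}
By Proposition~\ref{adj}, Assumption~\ref{lip} holds and $G=\nabla E$. Put
$\alpha=\alpha_c$ and $\gamma=(1-\alpha_c)(1-\alpha_\epsilon)$. Then
\eqref{steps} reads
\[
 \epsilon L=1-\alpha-\gamma,\qquad
 \theta=\frac{\alpha_\delta}{1+\alpha}\,\alpha\gamma\le\alpha\gamma.
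\]
Condition 3 gives $\|g_0-G(w_0)\|<\alpha\|g_0\|$. Hence $g_0\ne0$ and
$\|G(w_0)\|\ge(1-\alpha)\|g_0\|\ge\gamma\|g_0\|$, so every inner loop stops by
Proposition~\ref{stop}. Finally $\theta^2\le\alpha\le1-\epsilon L$, so
Proposition~\ref{tele} applies.
\end{proof}

The proof is complete. We add three comments on its relation to \cite{flynn}.

\paragraph{The lower bound.}
The printed statement of \cite[Theorem 4.4]{flynn} omits the hypothesis that
$E$ is bounded below, although its proof uses it through
\cite[Proposition 3.3]{flynn}. It cannot be dropped. For $X=W=\mathbb R$,
$f(x,w)=w$, $e(x)=x$ and $z_0=(w_0,1)$, all the other hypotheses hold and
$\nabla E\equiv1$.

\paragraph{The initial point.}
Condition 3 was used only to obtain
$0<\gamma\|g(z_0,w_0)\|\le\|\nabla E(w_0)\|$, and may be replaced by this
inequality. Recall that $g$ is linear in $y$. If $w_0$ is not stationary, then
any $z_0=(x_0,y_0)\in Z$ with $g(z_0,w_0)\ne0$ becomes admissible once $y_0$
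is scaled down enough, however far $x_0$ is from equilibrium.

\paragraph{Tracking.}
Although we did not need it, \cite[Theorem 2.1]{flynn} follows from
Section~\ref{sec:alg}, which is valid for any norm on $W$. Its hypotheses are
Assumption~\ref{lip}, the choice \eqref{steps}, and condition 3 with $\le$ in
place of $<$. If $g_0=0$, then $z_0=z^*(w_0)$ and the iterates never move.
Otherwise \eqref{size} holds as above, and with \eqref{lag} it gives
$\|g_{n+1}\|\ge(\gamma-\theta)\|g_n\|$. Since \eqref{steps} implies
$\theta\le\alpha_c(\gamma-\theta)$, we arrive at the tracking inequality
\[
 (L_zg)\|z_{n+1}-z^*(w_n)\|_Z\le\theta\|g_n\|\le\alpha_c\|g_{n+1}\|.
\]

\section{Conclusion}
Convergence of the persistent adjoint method follows from two independent
consequences of the lagged bound \eqref{lag}: the estimates never vanish, and
their errors telescope. By \eqref{sum}, the smallest of the first $n$ gradient
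norms is $O(n^{-1/2})$. Apart from the Lipschitz continuity of $\nabla E$,
both arguments ask only that the inner solver achieve \eqref{lag} whenever
$g_n\ne0$. They therefore apply to any solver with such an error bound, with
or without warm starts.

\begin{thebibliography}{9}
\bibitem{bn} D.~A. Brown and S.~Nadarajah, \emph{Inexactly constrained
discrete adjoint approach for steepest descent-based optimization algorithms},
Numer. Algorithms, 78 (2018), doi:10.1007/s11075-017-0409-7.

\bibitem{dv} N.~Dizon and T.~Valkonen, \emph{Differential estimates for fast
first-order multilevel nonconvex optimisation}, arXiv:2412.01481, 2024.

\bibitem{flynn} T.~Flynn, \emph{A persistent adjoint method with dynamic
time-scaling and an application to mass action kinetics}, arXiv:2005.00215,
2020.

\bibitem{hg} A.~Hamdi and A.~Griewank, \emph{Properties of an augmented
Lagrangian for design optimization}, Optim. Methods Softw., 25 (2010),
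pp.~645--664.

\bibitem{kmt} P.~D. Khanh, B.~S. Mordukhovich, and D.~B. Tran, \emph{A new
inexact gradient descent method with applications to nonsmooth convex
optimization}, arXiv:2303.08785, 2023.

\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, \emph{PAGE: A
simple and optimal probabilistic gradient estimator for nonconvex
optimization}, in Proceedings of the 38th International Conference on Machine
Learning, 2021.

\bibitem{mb} H.~G. Macedo and L.~F. Bueno, \emph{Inexact adjoint gradients and
directional tolerances for full-potential airfoil optimization},
arXiv:2605.17599, 2026.

\bibitem{yht} L.~Yang, J.~Hu, and K.-C. Toh, \emph{An inexact Bregman proximal
difference-of-convex algorithm with two types of relative stopping criteria},
arXiv:2406.04646, 2024.
\end{thebibliography}

\end{document}
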